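\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A threshold for the worst failure of second order conditions with one multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a local minimizer of a $C^2$ nonlinear programming problem at which
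the Mangasarian-Fromovitz constraint qualification holds and the critical
subspace has dimension $N \geq 2$. For some multiplier, the Hessian of the
Lagrangian has a nonnegative eigenvalue on this subspace. We ask how large the
rank deficiency of the active gradients must be before it can happen that no
multiplier gives two. We prove that this threshold lies between
$2N - 6 \log_2 N$ and $2N - 1$, and we find it exactly when $N - 1$ or $N - 2$
is a power of two. We also show that, for $N \geq 3$, the same failure occurs in
problems with only $400N$ quadratic constraints.
\end{abstract}

\section{Introduction}

This article is about degenerate minimizers of the problem
\begin{equation}\label{nlp}
\begin{array}{ll}
\text{minimize}   & f(x) \\
\text{subject to} & h(x) = 0 \in \R^m, \\
                  & g(x) \leq 0 \in \R^{r+p},
\end{array}
\end{equation}
where $f$, $h$ and $g$ are of class $C^2$ near $0 \in \R^n$. We keep the
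conventions of Mascarenhas \cite{Mas}: the minimizer is the origin, inactive
constraints have been discarded, and the gradients of the constraints at $0$ span
a space of dimension $m + r$. We call $p$ the \emph{rank deficiency}. The
\emph{critical subspace} is
\[
\cS := \{ d \in \R^n : Dh(0)d = 0 \ \text{and} \ Dg(0)d = 0 \},
\]
and its dimension is $N := n - m - r$.

We always assume the Mangasarian-Fromovitz constraint qualification (MFCQ): the
rows of $Dh(0)$ are independent, and some $d$ satisfies $Dh(0)d = 0$ and
$Dg(0)d < 0$. The Lagrange multipliers $(\lambda,\mu)$ at a local minimizer then
form a nonempty polytope $\Lambda$ \cite{Gauvin}. Each of them defines a
quadratic form on $\cS$,
\[
H_{\lambda,\mu}[d] := d^{\T} \Big( \nabla^2 f(0)
 + \sum_{j=1}^m \lambda_j \nabla^2 h_j(0)
 + \sum_{\ell=1}^{r+p} \mu_\ell \nabla^2 g_\ell(0) \Big) d ,
\]
and the classical second order condition \cite{BS} implies that
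\begin{equation}\label{classical}
\text{for each } d \in \cS \text{ there is } (\lambda,\mu) \in \Lambda
\text{ with } H_{\lambda,\mu}[d] \geq 0 .
\end{equation}

One would like a single multiplier to serve for all $d \in \cS$. Baccari and Trad
\cite{BT} found one when $p \leq 1$. After the partial results in
\cite{BHRV,Haeser}, Mascarenhas \cite{Mas} proved the conjecture of Andreani,
Mart\'{\i}nez and Schuverdt \cite{AMS} that there is one whenever the rank of the
gradients grows by at most one near the origin. The constraint qualification in
his theorem was recently weakened in \cite{AHRS}. On the other hand, examples by
Arutyunov \cite{Aru} and Anitescu \cite{Ani} show that there may be no such
multiplier, and this happens already for $N = p = 2$ (see \cite{BHRV}).

An extension of these theorems to all problems with a larger $p$ must therefore
settle for a part of $\cS$. By \eqref{classical}, some multiplier serves for a
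line. In the worst case nothing more is true.

\begin{definition}[Maximal failure]
Let $N \geq 2$. A local minimizer of \eqref{nlp} which satisfies MFCQ is a
\emph{maximal failure} if $H_{\lambda,\mu}$ has at least $N - 1$ negative
eigenvalues for every $(\lambda,\mu) \in \Lambda$. We write $P(N)$ for the least
rank deficiency of a maximal failure with $\dim \cS = N$.
\end{definition}

Equivalently, no multiplier gives a form which is nonnegative on a plane in
$\cS$. Arutyunov \cite{Aru} proved that some $H_{\lambda,\mu}$ has at most $p$
negative eigenvalues, so that $P(N) \geq N - 1$. Related bounds for systems of
quadratic forms are in \cite{AL,CY}. A bound of this kind is void for $p > N$. Our
main result is that the true threshold is about twice as large. In its statement,
$\emb(k)$ is the least $e$ such that the projective space $\RP^k$ embeds smoothly
in $\R^e$.

\begin{theorem}[The Threshold]\label{thmThreshold}
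We have $P(2) = 2$ and, for $N \geq 3$,
\begin{equation}\label{bounds}
2N - 6 \log_2 N \ < \ \emb(N-1) + 1 \ \leq \ P(N) \ \leq \
\begin{cases}
2N - 2 & \text{if $N$ is even}, \\
2N - 1 & \text{if $N$ is odd}.
\end{cases}
\end{equation}
The last inequality is an equality when $N - 1$ or $N - 2$ is a power of two.
\end{theorem}

For instance, $P(N) = 2, 5, 6, 9, 10$ for $N = 2, 3, 4, 5, 6$. Apart from the rank
deficiency, our examples are well behaved. Let us say that a minimizer is
\emph{tame} if
\begin{itemize}
\item there are no equality constraints, and $f$ and $g$ are polynomials of degree
at most two;
\item some multiplier has only positive entries;
\item the origin is the only global minimizer, and there is $\kappa > 0$ such that
$f(x) \geq f(0) + \kappa \|x\|^2$ for all feasible $x$ near $0$.
\end{itemize}
We will find tame maximal failures for every $p \geq P(N)$. That construction does
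not control the number $r + p$ of constraints. The next theorem does, at the price
of a constant factor in $p$, and its constants do not depend on $N$.

\begin{theorem}[Linear Size]\label{thmSize}
For every $N \geq 3$ there is a tame maximal failure with $201N$ variables, $400N$
constraints and $\dim \cS = N$. In this example every $H_{\lambda,\mu}$ has norm
at most $5$ and has $N - 1$ eigenvalues less than or equal to $-1/40$, while
$\max_{\Lambda} H_{\lambda,\mu}[d] \geq \|d\|^2/40$ for all $d \in \cS$.
\end{theorem}

By Theorem \ref{thmThreshold}, the number of constraints is optimal up to a
constant factor. Note also that the rank of the gradients can never grow by more
than $N$. Thus, if ``at most one'' is replaced by ``at most $N$'' in the hypothesis
of Mascarenhas' theorem, then its conclusion may fail on every plane in $\cS$, for
problems with $O(N)$ variables and constraints.

Several of our tools come from other fields. Hopf \cite{Hopf} embedded projective
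spaces by squaring real and complex polynomials. Heinosaari, Mazzarella and Wolf
\cite{HMW} used nonembedding theorems to bound the number of measurements in
quantum tomography. The closest precedent is the work of Wang and Xu \cite{WX}. They
obtained bounds of the shape \eqref{bounds}, with the same cases of equality, for
the number of quadratic forms needed to determine $x \in \R^N$ up to sign.
Injectivity is not enough for us. We need the semidefinite certificates used in
the PhaseLift method, for which $O(N)$ random forms suffice \cite{CL} (see
\cite{Chen} for an explicit complex analogue). Our contribution is to show that
maximal failure is equivalent to the existence of these certificates, and that one
form added to Hopf's provides all of them.

In Section \ref{secExposing} we extract the certificates from a maximal failure.
In Section \ref{secPrescribed} we go in the other direction, by means of the
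canonical form of \cite{Mas}. Sections \ref{secThreshold} and \ref{secSize} contain
the proofs of Theorems \ref{thmThreshold} and \ref{thmSize}. Four lemmas about
quadratic forms are stated where we need them and proved in the appendix.

\section{Exposing spaces}
\label{secExposing}

This section turns our question into one about linear spaces of matrices. We
identify a symmetric matrix $A$ with the form $A[w] := w^{\T} A w$, and we denote
its eigenvalues by $\sigma_1(A) \geq \dots \geq \sigma_N(A)$.

\begin{definition}[Exposing space]
A linear space $\cL$ of quadratic forms on $\R^N$ is \emph{exposing} if, for every
$x \neq 0$, it contains a positive semidefinite form $B_x$ whose kernel is the line
$\R x$. We write $E(N)$ for the least dimension of an exposing space.
\end{definition}

Linear changes of variables preserve this property. If $N \geq 2$ and $x$ and $y$
are independent, then $B_x + B_y$ is positive definite. We can therefore always
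choose coordinates in which an exposing space contains the identity $I$.

\begin{theorem}[The Equivalence]\label{thmEquiv}
For $N \geq 2$ we have $P(N) = E(N) - 1$. Moreover, for every $p \geq P(N)$ there
is a tame maximal failure with rank deficiency $p$ and $\dim \cS = N$.
\end{theorem}

Here we prove that $P(N) \geq E(N) - 1$. Take a maximal failure, identify $\cS$
with $\R^N$, and let
\[
\cK := \{ H_{\lambda,\mu} : (\lambda,\mu) \in \Lambda \}.
\]
The multipliers solve a linear system of rank $m + r$ in $m + r + p$ unknowns, and
$H_{\lambda,\mu}$ is an affine function of them. Hence $\cK$ is a polytope of
dimension at most $p$, and its linear span has dimension at most $p + 1$. By
\eqref{classical} and the definition of maximal failure, $\cK$ satisfies the
hypotheses of the following lemma.

\begin{lemma}[Top eigenvectors]\label{lemTop}
Let $N \geq 2$ and let $\cK$ be a compact convex set of symmetric $N \times N$
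matrices. Suppose that $\sigma_2(A) < 0$ for all $A \in \cK$, and that for each
$w \in \R^N$ there is $A \in \cK$ with $A[w] \geq 0$. Then the linear span of $\cK$
is exposing.
\end{lemma}

It follows that $E(N) \leq p + 1$, as we claimed.

\section{Problems with prescribed multipliers}
\label{secPrescribed}

We now complete the proof of Theorem \ref{thmEquiv}. The first step is a converse
of Lemma \ref{lemTop}.

\begin{lemma}[Covering polytopes]\label{lemPolytope}
If $N \geq 2$ and $\cL$ is exposing, then there are a polytope $\cK \subset \cL$ of
dimension at most $\dim \cL - 1$ and $\gamma > 0$ such that $\sigma_2(A) < 0$ for
all $A \in \cK$ and
\[
\max_{A \in \cK} A[w] \geq \gamma \|w\|^2 \qquad \text{for all } w \in \R^N .
\]
\end{lemma}

Fix $p \geq E(N) - 1$ and apply this lemma to a space of dimension $E(N)$. Let
$p' \leq p$ be the dimension of $\cK$. Take an affine copy of $\cK$ in $\R^{p'}$,
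multiply it by a cube of dimension $p - p'$, and translate the product into the open
positive orthant. We obtain a polytope with nonempty interior,
\[
\cM = \{ \mu \in \R^p : C\mu \leq b \},
\]
where $C$ is an $r \times p$ matrix with no zero rows, and an affine map
\[
A(\mu) = A_0 + \mu_1 A_1 + \dots + \mu_p A_p
\]
from $\cM$ onto $\cK$. Consider the following problem in the variables $z \in \R^r$
and $w \in \R^N$:
\begin{equation}\label{canonical}
\begin{array}{ll}
\text{minimize}   & f(z,w) := -b^{\T} z + \frac12 A_0[w] \\[3pt]
\text{subject to} & z \leq 0 \in \R^r, \\[3pt]
 & c(z,w) := C^{\T} z + \frac12 \big( A_1[w], \dots, A_p[w] \big)^{\T}
   \leq 0 \in \R^p .
\end{array}
\end{equation}
Since $D_w c(0,0) = 0$, this problem is in the canonical form of \cite{Mas}. That
form leaves the block $D_z c(0,0)$ free, and we are using it to store the facets of
$\cM$.

At the origin the gradients of the constraints have rank $r$. Therefore the rank
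deficiency is $p$, and $\cS = \{ z = 0 \}$ has dimension $N$. If MFCQ failed, then
Gordan's theorem would give $(\nu,\mu) \geq 0$, not both zero, with
$\nu + C\mu = 0$. We would have $\mu \neq 0$ and $C\mu \leq 0$, which is impossible
because $\cM$ is bounded.

The multipliers are the pairs $(\nu,\mu) \geq 0$ with $\nu + C\mu = b$, that is,
\[
\mu \in \cM \qquad \text{and} \qquad \nu = b - C\mu .
\]
The corresponding form on $\cS$ is $A(\mu)$, which has at least $N - 1$ negative
eigenvalues. An interior point $\mu^\circ$ of $\cM$ gives a multiplier
$(\nu^\circ,\mu^\circ)$ with positive entries.

It remains to check minimality. For a feasible point and any multiplier,
\begin{equation}\label{duality}
f(z,w) = \tfrac12 A(\mu)[w] - \nu^{\T} z - \mu^{\T} c(z,w)
\ \geq \ \tfrac12 A(\mu)[w] - \nu^{\T} z .
\end{equation}
Fix $t \in (0,1)$ so small that $(1-t)\gamma - t\|A(\mu^\circ)\| \geq \gamma/2$.
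Given $w$, choose $\mu^w \in \cM$ with $A(\mu^w)[w] \geq \gamma \|w\|^2$, and use
$\mu = (1-t)\mu^w + t\mu^\circ$ in \eqref{duality}. Then $\nu \geq t\nu^\circ$, and
\[
f(z,w) \ \geq \ \frac{\gamma}{4} \|w\|^2 + t \sum_{i=1}^r \nu_i^\circ |z_i| .
\]
Thus the origin is a tame maximal failure, and Theorem \ref{thmEquiv} is proved.
\qed

\section{A proof of the Threshold Theorem}
\label{secThreshold}

By Theorem \ref{thmEquiv}, we only need to estimate $E(N)$. We begin with the upper
bound.

Let $N = 2k$ and identify $\R^N$ with the complex polynomials $y(\zeta)$ of degree
less than $k$. The square $y^2$ has $2k - 1$ complex coefficients, and their real
and imaginary parts are $2N - 2$ real quadratic forms in $y$. These are Hopf's
forms. Let $\cL$ be the space spanned by them and by
\[
G[y] := \int_{\mathbb{D}} |y|^2 ,
\]
where $\mathbb{D}$ is the unit disk and we integrate with respect to area. For a
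polynomial $x \neq 0$ of degree less than $k$, define
\begin{equation}\label{certificate}
B_x[y] := G[y] - \re \int_{\mathbb{D}} \frac{\bar{x}^2}{|x|^2} \, y^2 .
\end{equation}
The factor $\bar{x}^2/|x|^2$, which is familiar from Teichm\"uller's theory of
extremal maps, has modulus one away from the finitely many zeros of $x$. The last
term in \eqref{certificate} is a real linear function of the coefficients of $y^2$,
and so $B_x \in \cL$. The identity $|u|^2 - \re(u^2) = 2 (\im u)^2$, with
$u = \bar{x} y / |x|$, gives
\[
B_x[y] = 2 \int_{\mathbb{D}} |x|^2 \Big( \im \frac{y}{x} \Big)^2 \ \geq \ 0 .
\]
Equality holds exactly when the rational function $y/x$ is real at all the points of
$\mathbb{D}$ at which $x \neq 0$. By the Open Mapping Theorem, this means that $y/x$
is a real constant. Therefore the kernel of $B_x$ is $\R x$, the space $\cL$ is
exposing, and $E(N) \leq 2N - 1$.

For $N = 2k - 1$ we restrict these $4k - 1$ forms to the polynomials with $y(0)$
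real. The restricted space is still exposing, and the form $\im( y(0)^2 )$ now
vanishes. Hence $E(N) \leq 4k - 2 = 2N$. This proves the last inequality in
\eqref{bounds}.

We turn to the lower bound. When $N = 2$, an exposing space contains all the
semidefinite matrices of rank one. It follows that $E(2) = 3$ and $P(2) = 2$. For
larger $N$ we use the next lemma.

\begin{lemma}[Projective embeddings]\label{lemEmbed}
If $N \geq 3$ and there is an exposing space of dimension $e$ on $\R^N$, then
$\RP^{N-1}$ embeds smoothly in $\R^{e-2}$.
\end{lemma}

It yields $P(N) = E(N) - 1 \geq \emb(N-1) + 1$. The remaining claims follow from
three published results, in which $\alpha(j)$ is the number of ones in the binary
expansion of $j$.

\begin{theorem}[Known obstructions]\label{thmKnown}
Let $s$ and $j$ be positive integers.
\begin{enumerate}
\item[(a)] If $k = 2^s$, then $\RP^k$ does not embed smoothly in $\R^{2k-1}$
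\cite[\S 11]{MS}.
\item[(b)] If $k = 2^s + 1$, then $\RP^k$ does not embed smoothly in $\R^{2k-2}$
\cite{Levine,Mahowald} (for $k = 3$, see also \cite{Hopf}).
\item[(c)] $\RP^{2(j + \alpha(j) - 1)}$ does not immerse in $\R^{4j - 2\alpha(j)}$
\cite{Davis}.
\end{enumerate}
\end{theorem}

Put $k = N - 1$. If $N = 2^s + 1$, then (a) gives $P(N) \geq 2k + 1 = 2N - 1$. If
$N = 2^s + 2$, then (b) gives $P(N) \geq 2k = 2N - 2$. Both values agree with the
upper bound.

For a general $k \geq 2$, let $t = \lfloor \log_2 k \rfloor$ and
$j = \lfloor k/2 \rfloor - t + 1$. Then $1 \leq j < 2^t$, so that $\alpha(j) \leq t$
and $2(j + \alpha(j) - 1) \leq k$. The projective space in (c) is thus a submanifold
of $\RP^k$, and
\[
\emb(k) + 1 \ \geq \ 4j - 2t + 2 \ \geq \ 2k - 6t + 4 \ > \ 2N - 6 \log_2 N .
\]
This completes the proof of Theorem \ref{thmThreshold}. \qed

\medskip
The argument leaves a logarithmic gap for general $N$. It also only separates one
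nonnegative eigenvalue from two: we do not know whether
$p \leq (2 - \varepsilon) N$ guarantees a multiplier with a number of them
proportional to $N$.

\section{An example of linear size}
\label{secSize}

Problem \eqref{canonical} has one constraint for each facet of $\cM$, and there may
be many facets. To prove Theorem \ref{thmSize} we make the set of multipliers a
cube. This is possible due to the following lemma, a variant of the restricted
isometry property for matrices of low rank \cite{CP}.

\begin{lemma}[Random forms]\label{lemRandom}
For $N \geq 2$ and $M = 200N$ there are symmetric $N \times N$ matrices
$G_1, \dots, G_M$ such that
\begin{equation}\label{rip}
\sum_{i=1}^M \big| G_i[w] \big| \geq \frac{21}{20} \|w\|^2
\qquad \text{and} \qquad
\sum_{i=1}^M \big| G_i[u] + G_i[v] \big| \leq 2
\end{equation}
for all $w \in \R^N$ and all orthonormal pairs $u, v \in \R^N$.
\end{lemma}

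With these matrices, consider the problem in $s \in \R^M$ and $w \in \R^N$
\[
\begin{array}{ll}
\text{minimize}   & f(s,w) := s_1 + \dots + s_M - \frac{41}{80} \|w\|^2 \\[3pt]
\text{subject to} & \pm \frac12 G_i[w] - s_i \leq 0, \qquad i = 1, \dots, M .
\end{array}
\]
It has $201N$ variables and $400N$ constraints, and $\cS = \{ s = 0 \}$. The
direction with $s = (1,\dots,1)$ and $w = 0$ shows that MFCQ holds. At a feasible
point we have $s \geq 0$ and, by \eqref{rip},
$\sum s_i \geq \frac{42}{80} \|w\|^2$. Therefore
\[
f(s,w) \ \geq \ \frac{1}{42} \sum_{i=1}^M |s_i| \ \geq \ \frac{1}{80} \|w\|^2 .
\]
The multipliers are the $\mu_i^{\pm} \geq 0$ with $\mu_i^+ + \mu_i^- = 1$. They can
all be positive, and so the origin is a tame minimizer.

Writing $\theta_i = \mu_i^+ - \mu_i^-$, we see that the forms on $\cS$ are
\[
H_\theta = T_\theta - \frac{41}{40} I, \qquad \text{where} \qquad
T_\theta := \sum_{i=1}^M \theta_i G_i \quad \text{and} \quad \theta \in [-1,1]^M .
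\]
The first inequality in \eqref{rip} gives $\max_\theta H_\theta[w] \geq \|w\|^2/40$.
The second one, applied to eigenvectors of $T_\theta$, gives
\[
\sigma_1(T_\theta) + \sigma_2(T_\theta) \leq 2
\qquad \text{and} \qquad
\sigma_{N-1}(T_\theta) + \sigma_N(T_\theta) \geq -2 .
\]
Hence $\sigma_2(T_\theta) \leq 1$ and $\sigma_2(H_\theta) \leq -1/40$. Since
$N \geq 3$, we also have
$-1 \leq \sigma_{N-1}(T_\theta) \leq \sigma_2(T_\theta) \leq 1$. It follows that
$\|T_\theta\| \leq 3$ and $\|H_\theta\| \leq 5$, and Theorem \ref{thmSize} is
proved. \qed

\appendix

\section{Quadratic forms}

This appendix contains the proofs of Lemmas \ref{lemTop}--\ref{lemRandom}. We denote
the unit sphere of $\R^N$ by $S^{N-1}$. The proof of Lemma \ref{lemRandom} relies on
the following result from \cite{Gordon}. In it,
$\omega(\cT) := \E \max_{t \in \cT} \xi^{\T} t$, where $\xi$ is a standard Gaussian
vector.

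\begin{theorem}[Gordon's inequalities]\label{thmGordon}
Let $\Gamma$ be an $M \times D$ matrix with independent standard Gaussian entries,
and let $\cU \subset S^{M-1}$ and $\cT \subset S^{D-1}$ be nonempty compact sets.
Then
\[
\E \min_{t \in \cT} \max_{u \in \cU} u^{\T} \Gamma t \geq \omega(\cU) - \omega(\cT)
\quad \text{and} \quad
\E \max_{t \in \cT} \max_{u \in \cU} u^{\T} \Gamma t \leq \omega(\cU) + \omega(\cT).
\]
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lemTop}]
By compactness, there is $\delta > 0$ with $\sigma_2(A) \leq -\delta$ for all
$A \in \cK$. The open sets $\{ w : A[w] > -\delta \}$, for $A \in \cK$, cover
$S^{N-1}$. Let $A_1, \dots, A_q$ give a finite subcover, and for $w \in S^{N-1}$
define
\[
\varphi_i(w) := \max \{ 0, A_i[w] + \delta \}
\qquad \text{and} \qquad
Z(w) := \frac{\sum_i \varphi_i(w) A_i}{\sum_i \varphi_i(w)} \in \cK .
\]
The map $Z$ is continuous and even, and $Z(w)[w] > -\delta$. Therefore
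$\sigma_1(Z(w))$ is a simple eigenvalue. Its eigenvectors are not orthogonal to $w$,
because $Z(w)[y] \leq -\delta$ for every unit vector $y$ orthogonal to them.

We claim that $\cK$ contains a negative definite matrix. Otherwise
$\sigma_1(A) \geq 0 > \sigma_2(A)$ for all $A \in \cK$, and the eigenline of
$\sigma_1(A)$ defines a continuous map from $\cK$ to $\RP^{N-1}$. Since $\cK$ is
convex, this map lifts to a continuous $u : \cK \to S^{N-1}$. The function
$w \mapsto u(Z(w))^{\T} w$ is then continuous, odd and never zero. This is
impossible, because $S^{N-1}$ is connected.

Neither the hypotheses nor the conclusion are affected by a linear change of
variables. By the claim, we can then assume that $-I \in \cK$, and we construct
$\delta$ and $Z$ again in the new variables. Let $v(w)$ be the unit eigenvector of
$\sigma_1(Z(w))$ with $v(w)^{\T} w > 0$. The map $v : S^{N-1} \to S^{N-1}$ is
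continuous, and by normalizing $(1-t) w + t v(w)$ we obtain a homotopy between it
and the identity. Hence $v$ has degree one and is surjective.

Given a unit vector $x$, choose $w$ with $v(w) = x$. The matrix
\[
B_x := \sigma_1(Z(w)) \, I - Z(w)
\]
lies in the span of $\cK$, is positive semidefinite and has kernel $\R x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemPolytope}]
A linear change of variables only affects the value of $\gamma$, so we can assume
that $I \in \cL$. For each unit vector $x$, scale $B_x$ so that its nonzero
eigenvalues are at least $3$, and let $A_x := I - B_x \in \cL$. Then $A_x[x] = 1$.
For an orthonormal pair $u, v$ we have
\[
A_x[u] + A_x[v] \ \leq \ 2 - 3 \big( 2 - (x^{\T} u)^2 - (x^{\T} v)^2 \big)
\ \leq \ -1 .
\]
The trace of $A_x$ is at most $N - 3(N-1) < 0$. Let $A'_x$ be the positive multiple
of $A_x$ with trace $-1$.

The open sets $\{ w : A'_x[w] > 0 \}$ cover $S^{N-1}$. Choose a finite subcover and
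let $\cK$ be the convex hull of the corresponding matrices. It lies in an affine
hyperplane of $\cL$, and the existence of $\gamma$ follows from the compactness of
the sphere. Finally, every $A \in \cK$ satisfies $A[u] + A[v] < 0$ for all
orthonormal pairs. Thus $\sigma_1(A) + \sigma_2(A) < 0$, and $\sigma_2(A) < 0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemEmbed}]
We can assume that the space has a basis $I, A_1, \dots, A_{e-1}$ in which the $A_i$
have trace zero. For $y \in S^{N-1}$, let
\[
Q(y) := \big( A_1[y], \dots, A_{e-1}[y] \big)^{\T} \in \R^{e-1} .
\]
Given a unit vector $x$, scale $B_x$ to have trace $N$. Then
$B_x = I - \sum_i a_i A_i$ for some $a \in \R^{e-1}$, and for unit vectors $y$
\begin{equation}\label{support}
a^{\T} Q(y) \leq 1, \qquad \text{with equality exactly when } y = \pm x .
\end{equation}
In particular $Q(x) \neq 0$, and $Q/\|Q\|$ defines a smooth map
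$\phi : \RP^{N-1} \to S^{e-2}$.

Suppose that $Q(y) = \tau Q(x)$ with $\tau > 0$. Exchanging $x$ and $y$ if
necessary, we can assume that $\tau \geq 1$, and \eqref{support} gives $y = \pm x$.
Therefore $\phi$ is injective.

Suppose now that the derivative of $\phi$ at $x$ vanishes on a unit vector $v$
orthogonal to $x$. Then $DQ(x) v = \tau Q(x)$ for some $\tau \in \R$. Since $x$
maximizes $a^{\T} Q$ on the sphere, $\tau = a^{\T} DQ(x) v = 0$. Hence
$x^{\T} A_i v = 0$ for all $i$, and $Q$ takes the same value at $(x+v)/\sqrt{2}$ and
$(x-v)/\sqrt{2}$. This contradicts the injectivity of $\phi$.

Thus $\phi$ is an injective immersion of a compact manifold, and so an embedding. It
is not surjective, because $\RP^{N-1}$ is not homeomorphic to a sphere for
$N \geq 3$. Stereographic projection from a point outside its image gives an
embedding in $\R^{e-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRandom}]
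Identify the symmetric $N \times N$ matrices, with the Frobenius inner product, with
$\R^D$. Let the $G_i$ be the rows of the matrix $\Gamma$ in Theorem \ref{thmGordon},
and define
\[
a := \min_{\|w\| = 1} \sum_{i=1}^M \big| G_i[w] \big|
\qquad \text{and} \qquad
b := \frac12 \max_{u,v} \sum_{i=1}^M \big| G_i[u] + G_i[v] \big| ,
\]
where $u, v$ ranges over the orthonormal pairs. We use the sets of unit vectors
\[
\cU := \frac{1}{\sqrt{M}} \{-1,1\}^M, \qquad
\cT_1 := \{ ww^{\T} : \|w\| = 1 \}, \qquad
\cT_2 := \Big\{ \frac{uu^{\T} + vv^{\T}}{\sqrt{2}} \Big\} .
\]
We have $\omega(\cU) = \sqrt{2M/\pi}$. For unit vectors $w$ and $y$,
\[
\| ww^{\T} - yy^{\T} \|_F^2 = 2 - 2 (w^{\T} y)^2 \leq 2 \|w - y\|^2 ,
\]
and the Sudakov-Fernique inequality gives
$\omega(\cT_1) \leq \sqrt{2} \, \omega(S^{N-1}) \leq \sqrt{2N}$. It follows that
$\omega(\cT_2) \leq \sqrt{2} \, \omega(\cT_1) \leq 2\sqrt{N}$. Theorem
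\ref{thmGordon}, with $M = 200N$, now yields
\[
\frac{\E a}{\sqrt{MN}} \geq \sqrt{\frac{400}{\pi}} - \sqrt{2} > 9.869
\qquad \text{and} \qquad
\frac{\E b}{\sqrt{MN}} \leq \sqrt{\frac{200}{\pi}} + \sqrt{2} < 9.394 .
\]
Since $\frac{21}{20} \times 9.394 < 9.869$, we have $a > \frac{21}{20} b$ with
positive probability. Moreover, $b > 0$ almost surely. Choose an outcome with both
properties and divide all the $G_i$ by $b$. The resulting matrices satisfy
\eqref{rip}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and A. Lerario, \emph{Systems of quadratic inequalities},
Proc. London Math. Soc. 105 (2012), 622--660.

\bibitem{AHRS} R. Andreani, G. Haeser, M. da Rosa and T. P. Silveira,
\emph{Directional rank conditions and multiplier-independent second-order optimality
in nonlinear programming}, arXiv:2612.11373 (2026).

\bibitem{AMS} R. Andreani, J. M. Mart\'{\i}nez and M. L. Schuverdt, \emph{On
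second-order optimality conditions for nonlinear programming}, Optimization 56
(2007), 529--542.

\bibitem{Ani} M. Anitescu, \emph{Degenerate nonlinear programming with a quadratic
growth condition}, SIAM J. Optim. 10 (2000), 1116--1135.

\bibitem{Aru} A. V. Arutyunov, \emph{Second-order conditions in extremal problems.
The abnormal points}, Trans. Amer. Math. Soc. 350 (1998), 4341--4365.

\bibitem{BT} A. Baccari and A. Trad, \emph{On the classical necessary second-order
optimality conditions in the presence of equality and inequality constraints}, SIAM
J. Optim. 15 (2005), 394--408.

\bibitem{BHRV} R. Behling, G. Haeser, A. Ramos and D. S. Viana, \emph{On a
conjecture in second-order optimality conditions}, arXiv:1706.07833 (2017).

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of
Optimization Problems}, Springer, 2000.

\bibitem{CL} E. J. Cand\`es and X. Li, \emph{Solving quadratic equations via
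PhaseLift when there are about as many equations as unknowns}, Found. Comput. Math.
14 (2014), 1017--1026.

\bibitem{CP} E. J. Cand\`es and Y. Plan, \emph{Tight oracle inequalities for
low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE
Trans. Inform. Theory 57 (2011), 2342--2359.

\bibitem{Chen} J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and
B. Zeng, \emph{Uniqueness of quantum states compatible with given measurement
results}, Phys. Rev. A 88 (2013), 012109.

\bibitem{CY} X. Chen and Y. Yuan, \emph{A note on quadratic forms}, Math. Program.
86 (1999), 187--197.

\bibitem{Davis} D. M. Davis, \emph{A strong nonimmersion theorem for real projective
spaces}, Ann. of Math. 120 (1984), 517--528.

\bibitem{Gauvin} J. Gauvin, \emph{A necessary and sufficient regularity condition to
have bounded multipliers in nonconvex programming}, Math. Program. 12 (1977),
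136--138.

\bibitem{Gordon} Y. Gordon, \emph{Some inequalities for Gaussian processes and
applications}, Israel J. Math. 50 (1985), 265--289.

\bibitem{Haeser} G. Haeser, \emph{An extension of Yuan's lemma and its applications
in optimization}, arXiv:1704.01109 (2017).

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography
under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{Hopf} H. Hopf, \emph{Systeme symmetrischer Bilinearformen und euklidische
Modelle der projektiven R\"aume}, Vierteljschr. Naturforsch. Ges. Z\"urich 85
(1940), 165--177.

\bibitem{Levine} J. Levine, \emph{Imbedding and immersion of real projective
spaces}, Proc. Amer. Math. Soc. 14 (1963), 801--803.

\bibitem{Mahowald} M. Mahowald, \emph{On the embeddability of the real projective
spaces}, Proc. Amer. Math. Soc. 13 (1962), 763--764.

\bibitem{Mas} W. F. Mascarenhas, \emph{A simple canonical form for nonlinear
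programming problems and its use}, arXiv:1803.11304 (2018).

\bibitem{MS} J. W. Milnor and J. D. Stasheff, \emph{Characteristic Classes},
Princeton University Press, 1974.

\bibitem{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement
number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. 47 (2019),
423--446.

\end{thebibliography}

\end{document}
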